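# ONE COMPLETED SQUARE FOR THE DISTRIBUTION AND CROSS-SCHEDULE ERROR BOUNDS OF FLOW MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flow map sampler should stay close to the data distribution and behave alike under different sampling schedules. Anonymous (2026, Theorem 2) bounds both errors using the excess flow-matching risk and a map–velocity residual. That proof passes through the solution of the learned ODE. It makes two Grönwall estimates, follows each with Cauchy–Schwarz, and joins them by the Wasserstein triangle inequality. We replace these steps with one differentiation. The reference flow is treated as one more sampler, and the squared distance between two samplers is divided by the running value of the theorem's own constant. Completing a square in the derivative of this quotient gives both bounds. The proof is self-contained and needs no additional assumption. It also lowers the factor $e^{\Lambda_\theta}$ to $\sqrt{C_\theta}$, which is optimal.

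## 1 INTRODUCTION

Flow map models generate samples by composing learned finite-time transitions (Boffi et al., 2025a;b). The number of transitions is chosen after training, so a useful guarantee must cover every schedule. Anonymous (2026) gives such a guarantee as the main theorem of a study of constrained generation. It controls the Wasserstein distance to the data and the change in a terminal penalty between two schedules.

The theorem involves two kinds of trajectory: those of the sampler and those of the reference flow. Its existing proof introduces a third, the exact solution of the learned ODE, and estimates the distance from each of the other two to it. We prove the theorem without this trajectory and without either estimate. Our contributions are:

▷ **One comparison for both bounds.** Measured against the learned velocity, the reference flow has residual energy equal to the excess flow-matching risk. The distribution bound and the cross-schedule bound are therefore two cases of one inequality.

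▷ **A proof by one derivative.** We write that inequality at a running time and differentiate it. The Lipschitz terms cancel, and a completed square finishes the argument.

Table 1: Steps used to prove the full theorem.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Solution of the learned ODE | ✓ | – |
| Grönwall estimate | twice | – |
| Cauchy–Schwarz in time | twice | – |
| Triangle inequality for $W_2$ | ✓ | – |
| Quotient rule and a completed square | – | once |

Both proofs also concatenate the transitions and use the regression identity, Jensen's inequality, and the triangle inequality in $L^2$.

Sections 4 and 5 state the results, and Appendix A contains the entire proof. The examples in Section 6 are not needed for it.

## 2 RELATED WORK

**Flow-matching error bounds.** Albergo & Vanden-Eijnden (2023) differentiate the squared distance between the true and learned flows. They then apply Young's inequality with a fixed weight, followed by Grönwall's inequality. For an $L$-Lipschitz velocity this gives the constant $e^{1+2L}$, which is too large for the present theorem. Our calculation can be read as theirs with a time-dependent weight that also serves as the integrating factor. Benton et al. (2024) treat time-dependent Lipschitz constants with the Alekseev–Gröbner formula, and Gaur et al. (2026) use a pathwise stability estimate followed by Cauchy–Schwarz. These bounds do not cover learned finite transitions.

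**Flow map error bounds.** Boffi et al. (2025a) bound one-step error by a Lagrangian residual under a one-sided Lipschitz condition. Boffi et al. (2025b) chain that estimate with a flow-matching bound. Closest to our coupling, Zhou et al. (2025, Theorem 1) compare a single learned transition directly with the true flow, and Roy et al. (2026) do the same for an interpolated Euler scheme. Li et al. (2026) bound flow map error by uniform bounds on velocity and consistency errors. The statement for arbitrary schedules and the concatenated sampling curve used below are taken from Anonymous (2026), whose proof is the only one of the full theorem that we know.

**Approximate solutions and dissipation inequalities.** Comparing two approximate solutions of an ODE through their residuals is classical (Coddington & Levinson, 1955, Chapter 1). So is bounding a state by its input energy through a quadratic storage function (Willems, 1972; Boyd et al., 1994, Chapter 6). In that language, our weight is a scalar controllability Gramian. We claim neither device as new. Our contribution is to use them to reduce the whole theorem to one calculation.

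## 3 FLOW MATCHING WITH COMPOSED MAPS

We keep the notation of Anonymous (2026). Take $Z\sim p_0$ and $X\sim p_{\rm data}$ in $\mathbb R^d$, an independent uniform time $t\in[0,1]$, and $X_t=(1-t)Z+tX$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_{L^2}$ is the root mean square over all randomness, including $t$. The flow-matching loss, its minimizer, and the excess risk of a learned velocity $v_\theta$ are

$$\mathcal L_{\rm fm}(v)=\|v(X_t,t)-(X-Z)\|_{L^2}^2,\qquad v_{\rm fm}(x,t)=\mathbb E[X-Z\mid X_t=x,\,t],$$

$$\Delta_{\rm fm}(\theta)=\mathcal L_{\rm fm}(v_\theta)-\mathcal L_{\rm fm}(v_{\rm fm}).$$

A learned map $T_\theta$ and a schedule $\mathcal P=(0=t_0<\dots<t_J=1)$ produce the states

$$\widehat X_0=Z,\qquad \widehat X_j=T_\theta(\widehat X_{j-1};t_{j-1},t_j).$$

The output $G_{\theta,\mathcal P}(Z)=\widehat X_J$ has law $p_{\theta,\mathcal P}$. The Lagrangian self-distillation residual and its energy along the schedule are

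$$r_\theta(x;s,t)=\partial_tT_\theta(x;s,t)-v_\theta(T_\theta(x;s,t),t),$$

$$\mathcal E_{\rm lsd}(\theta;\mathcal P)=\sum_{j=1}^J\int_{t_{j-1}}^{t_j}\mathbb E\|r_\theta(\widehat X_{j-1};t_{j-1},t)\|^2\,dt. \tag{1}$$

For a spatial Lipschitz bound $\ell_\theta(t)$ on $v_\theta(\cdot,t)$, put

$$\Lambda_\theta=\int_0^1\ell_\theta(t)\,dt,\qquad C_\theta=\int_0^1e^{2\int_s^1\ell_\theta}\,ds. \tag{2}$$

## 4 DIRECT RESIDUAL COMPARISON

Any absolutely continuous curve $x:[0,1]\to\mathbb R^d$ has a residual against the learned velocity,

$$R[x]_t=\dot x_t-v_\theta(x_t,t).$$

Two curves with the same start and similar residuals have similar endpoints.

**Lemma 1 (Residual comparison).** *Let $\ell_\theta$ be integrable. Let $x,y:[0,1]\to\mathbb R^d$ be absolutely continuous, with $x_0=y_0$ and*

$$\langle x_t-y_t,\;v_\theta(x_t,t)-v_\theta(y_t,t)\rangle\le\ell_\theta(t)\|x_t-y_t\|^2\quad\text{for almost every }t. \tag{3}$$

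*Then*

$$\|x_1-y_1\|^2\le C_\theta\int_0^1\|R[x]_t-R[y]_t\|^2\,dt. \tag{4}$$

The statement suggests its own proof. Let $c(t)$ be the constant $C_\theta$ computed with horizon $t$ in place of $1$. At that horizon, (4) says that $\|x_t-y_t\|^2/c(t)$ is at most an integral over $[0,t]$. Appendix A.1 compares the derivatives of these two quantities.

## 5 DISTRIBUTION AND CROSS-SCHEDULE ERROR BOUNDS

We apply Lemma 1 to the curves traced by the samplers and by the reference flow. Appendix A.2 lists the precise conditions (C1)–(C3), all of which are assumed in Anonymous (2026).

**Theorem 2 (Distribution error and cross-schedule consistency).** *Let $\mathcal P$ and $\mathcal Q$ be finite schedules. Under (C1)–(C3),*

$$W_2(p_{\theta,\mathcal P},p_{\rm data})\le\sqrt{C_\theta}\Big(\sqrt{\Delta_{\rm fm}(\theta)}+\sqrt{\mathcal E_{\rm lsd}(\theta;\mathcal P)}\Big). \tag{5}$$

*Under (C1) and (C2), every $G_\rho$-Lipschitz penalty $\rho$ satisfies*

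$$\big|\mathbb E\rho(G_{\theta,\mathcal P}(Z))-\mathbb E\rho(G_{\theta,\mathcal Q}(Z))\big|\le G_\rho\sqrt{C_\theta}\Big(\sqrt{\mathcal E_{\rm lsd}(\theta;\mathcal P)}+\sqrt{\mathcal E_{\rm lsd}(\theta;\mathcal Q)}\Big). \tag{6}$$

Inequalities (13) and (14) of Anonymous (2026) are the same bounds with $e^{\Lambda_\theta}$ in place of $\sqrt{C_\theta}$ in front of each $\sqrt{\mathcal E_{\rm lsd}}$. Since $\ell_\theta\ge0$, (2) gives $\sqrt{C_\theta}\le e^{\Lambda_\theta}$, so Theorem 2 implies the original theorem in full. The earlier proof would also reach the smaller constant if it kept the Grönwall kernel inside its Cauchy–Schwarz step.

## 6 EXAMPLES

Let $d=1$, $Z=X=0$, and $v_{\rm fm}=0$. Fix an integrable $\ell_\theta\ge0$ and put $w(t)=e^{\int_t^1\ell_\theta}$, so that $\int_0^1w^2=C_\theta$. Take $v_\theta(x,t)=\ell_\theta(t)x+\alpha w(t)$, and let $T_\theta(x;s,\cdot)$ solve

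$$\dot y_t=v_\theta(y_t,t)+\beta_sw(t),\qquad y_s=x.$$

Conditions (C1)–(C3) hold. Along each transition $(wy)'=(\alpha+\beta_s)w^2$, and hence

$$G_{\theta,\mathcal P}(0)=\sum_{j=1}^J(\alpha+\beta_{t_{j-1}})\int_{t_{j-1}}^{t_j}w^2.$$

**Equality in the distribution bound.** If $\beta_s\equiv\beta$, then $\Delta_{\rm fm}=\alpha^2C_\theta$, $\mathcal E_{\rm lsd}=\beta^2C_\theta$, and $W_2=|\alpha+\beta|C_\theta$. For $\alpha,\beta\ge0$, (5) is an equality on every schedule.

**Sharpness of the cross-schedule bound.** Take $\alpha=0$, $\beta_0=1$, and $\beta_s=-1$ for $s>0$. Let $\mathcal P=(0,1)$, $\mathcal Q=(0,h,1)$, and $\rho(y)=|y-C_\theta|$. The right side of (6) is $2C_\theta$. The left side is $2\int_h^1w^2$, which tends to $2C_\theta$ as $h\downarrow0$.

**Cost of passing through the learned ODE.** If $\beta_s\equiv-\alpha\ne0$, the sampler and the reference flow have the same residual, and Lemma 1 certifies zero error. The learned ODE ends at $\alpha C_\theta$, so any triangle inequality through its endpoint gives a bound of at least $2|\alpha|C_\theta$. Thus (4) cannot be recovered by adding the two estimates of the earlier proof.

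## 7 CONCLUSION AND LIMITATIONS

Both error bounds follow from one comparison of residuals, proved by differentiating one quotient. The learned ODE is never solved, and Lipschitz continuity enters only through the one-sided condition (3).

The simplification does not remove the exponential dependence on $\ell_\theta$, which Section 6 shows to be unavoidable under these assumptions. As in the original theorem, the residual energy is measured on states visited during sampling. Relating it to the training loss is a separate question.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REFERENCES

Michael S. Albergo and Eric Vanden-Eijnden. Building normalizing flows with stochastic interpolants. In *International Conference on Learning Representations*, 2023.

Anonymous. Simulation-free flow map alignment for high-fidelity any-step constrained generation. Submission to ICLR 2027, 2026.

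Joe Benton, George Deligiannidis, and Arnaud Doucet. Error bounds for flow matching methods. *Transactions on Machine Learning Research*, 2024.

Nicholas M. Boffi, Michael S. Albergo, and Eric Vanden-Eijnden. Flow map matching with stochastic interpolants: A mathematical framework for consistency models. *Transactions on Machine Learning Research*, 2025a.

Nicholas M. Boffi, Michael S. Albergo, and Eric Vanden-Eijnden. How to build a consistency model: Learning flow maps via self-distillation. In *Advances in Neural Information Processing Systems*, 2025b.

Stephen Boyd, Laurent El Ghaoui, Eric Feron, and Venkataramanan Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

Earl A. Coddington and Norman Levinson. *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

Mudit Gaur, Prashant Trivedi, Shuchin Aeron, Amrit Singh Bedi, George K. Atia, and Vaneet Aggarwal. Generative modeling with continuous flows: Sample complexity of flow matching. *arXiv:2611.01559*, 2026.

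Zhiqi Li, Cheng Wan, and Bo Zhu. FlowMap-OPD: On-policy distillation for few-step flow-map generators. *arXiv:2609.37851*, 2026.

Saptarshi Roy, Debepsita Mukherjee, and Pratik Patil. Optimal self-distillation for rectified flow via linear probing. *arXiv:2607.14947*, 2026.

Jan C. Willems. Dissipative dynamical systems, part I: General theory. *Archive for Rational Mechanics and Analysis*, 45:321–351, 1972.

Linqi Zhou, Mathias Parger, Ayaan Haque, and Jiaming Song. Terminal velocity matching. *arXiv:2511.19797*, 2025.

## A PROOFS

### A.1 Completing the square

*Proof of Lemma 1.* Put $\delta=x-y$ and $f=R[x]-R[y]$. By (3), $\langle\delta,\dot\delta\rangle\le\ell_\theta\|\delta\|^2+\langle\delta,f\rangle$ almost everywhere. For $\varepsilon>0$, let

$$c(t)=\varepsilon e^{2\int_0^t\ell_\theta}+\int_0^te^{2\int_s^t\ell_\theta}\,ds.$$

This function is positive and absolutely continuous on $[0,1]$, with $\dot c=2\ell_\theta c+1$. So $\|\delta\|^2/c$ is absolutely continuous, and almost everywhere

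$$\frac{d}{dt}\frac{\|\delta\|^2}{c}=\frac{2\langle\delta,\dot\delta\rangle-2\ell_\theta\|\delta\|^2}{c}-\frac{\|\delta\|^2}{c^2}\le\frac{2\langle\delta,f\rangle}{c}-\frac{\|\delta\|^2}{c^2}=\|f\|^2-\Big\|f-\frac{\delta}{c}\Big\|^2.$$

Since $\delta_0=0$, integration gives $\|\delta_1\|^2\le c(1)\int_0^1\|f_t\|^2\,dt$. Finally, $c(1)\to C_\theta$ as $\varepsilon\downarrow0$. □

### A.2 Finite-step sampling and distribution bounds

**Conditions.** All maps are measurable, and $Z$, $X$, and the sampler outputs have finite second moments.

- **(C1)** $T_\theta(x;s,s)=x$. For each schedule considered, $\mathcal E_{\rm lsd}$ is finite, and almost surely each curve $t\mapsto T_\theta(\widehat X_{j-1};t_{j-1},t)$ is absolutely continuous on $[t_{j-1},t_j]$.
- **(C2)** $v_\theta(\cdot,t)$ is $\ell_\theta(t)$-Lipschitz on a set containing the curves being compared, and $\Lambda_\theta<\infty$.
- **(C3)** The reference equation $\dot Y_t=v_{\rm fm}(Y_t,t)$, $Y_0=Z$, has an absolutely continuous solution. It satisfies $\mathrm{Law}(Y_t)=\mathrm{Law}(X_t)$ for almost every $t$, and $Y_1\sim p_{\rm data}$.

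*Proof of Theorem 2.* Set $\psi^{\mathcal P}_t=T_\theta(\widehat X_{j-1};t_{j-1},t)$ on $[t_{j-1},t_j]$. By (C1), these pieces join into an absolutely continuous curve from $Z$ to $G_{\theta,\mathcal P}(Z)$, and definition (1) reads

$$\|R[\psi^{\mathcal P}]\|_{L^2}^2=\mathcal E_{\rm lsd}(\theta;\mathcal P).$$

For the reference curve,

$$\|R[Y]\|_{L^2}^2=\|(v_{\rm fm}-v_\theta)(X_t,t)\|_{L^2}^2=\Delta_{\rm fm}(\theta).$$

The first equality is (C3). The second is Pythagoras' theorem, because $v_{\rm fm}(X_t,t)$ is the orthogonal projection of $X-Z$ onto the square-integrable functions of $(X_t,t)$. If $v_\theta(X_t,t)\notin L^2$, both sides are infinite.

Let $y$ be either $Y$ or $\psi^{\mathcal Q}$. It starts at $Z$, and (C2) implies (3) for the pair $(\psi^{\mathcal P},y)$. Taking expectations in (4) gives

$$\|\psi^{\mathcal P}_1-y_1\|_{L^2}\le\sqrt{C_\theta}\,\|R[\psi^{\mathcal P}]-R[y]\|_{L^2}\le\sqrt{C_\theta}\big(\|R[\psi^{\mathcal P}]\|_{L^2}+\|R[y]\|_{L^2}\big).$$

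For $y=Y$, the endpoints couple $p_{\theta,\mathcal P}$ with $p_{\rm data}$. The left side is therefore at least $W_2(p_{\theta,\mathcal P},p_{\rm data})$, which proves (5).

For $y=\psi^{\mathcal Q}$, the Lipschitz property and Jensen's inequality give $|\mathbb E\rho(\psi^{\mathcal P}_1)-\mathbb E\rho(y_1)|\le G_\rho\|\psi^{\mathcal P}_1-y_1\|_{L^2}$, which proves (6). □
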